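\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\bT{\boldsymbol\Theta}\def\bA{\mathbf A}\def\bC{\mathbf C}\def\bD{\mathbf D}
\def\bE{\mathbf E}\def\bP{\mathbf P}\def\bR{\mathbf R}\def\bS{\mathbf S}
\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\br{\mathbf r}\def\one{\mathbf 1}
\def\cM{\mathcal M}\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cP{\mathcal P}
\def\RR{\mathbb R}\def\EE{\mathbb E}
\def\nor{\mathsf{Nor}}\def\Reg{\mathsf{Reg}}\def\clip{\mathsf{Clip}}
\def\sD{\mathsf D}\def\off{\operatorname{off}}

\begin{document}
\title{Higher-order Latent Space Models with an Unknown Link:\\ Optimal Estimation in Polynomial Time}
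\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the higher-order latent space model, a binary tensor is generated from a low-rank tensor through a link function. Lyu, Xia and Zhang proved that gradient descent estimates the latent positions at the parametric rate, provided that the link is known and smooth and that a warm start is supplied. We remove these three requirements. Our link is an unknown increasing bi-Lipschitz function, and the network may be sparse. For bounded ranks and condition number, we give a polynomial-time algorithm that computes its own starting point and converges linearly. Its error matches, with no logarithmic loss, the minimax lower bound for a known link. In dense networks, the signal strength that it needs has the same order as the computational threshold of linear tensor SVD. An unknown link makes an identifiability condition unavoidable. We prove that ours holds for continuously distributed latent positions, and we verify it for mixture multi-layer, dynamic and hypergraph networks.
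\end{abstract}

\section{Introduction}
Multi-layer networks, dynamic networks and hypergraphs all record interactions among more than two entities. \citet{LXZ} treated them together by extending the latent space model of \citet{HRH}. In their \emph{higher-order latent space model} (hLSM), an $n_1\times n_2\times n_3$ adjacency tensor $\bA$ has mean $g^*(\bT^*)$. The tensor $\bT^*$ has low Tucker rank, its factors are the latent positions, and the link $g^*$ acts entrywise. Write $N=n_1n_2n_3$ and $\bar n=\max_kn_k$. For bounded ranks, their Theorem~1 states that projected gradient descent on the likelihood converges linearly to a squared subspace error of order $\bar n/(c_*^2N)$, where $c_*$ is the signal strength. The link must be known, twice differentiable and subject to curvature conditions, and the initial point must be close to the truth.

The related theory of generalized tensor estimation \citep{HWZ,CLX} supplies initializations for specific links, and recent work on multi-layer networks provides limit distributions \citep{LiuXZ,XH}. These results also take the link as given. In practice it is rarely known, and under a wrong link the tensor being fitted is generally not of low rank.

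Much less is known without the link. \citet{CDXY} obtain optimal rates in tensor single-index regression, where random sensing tensors are observed. A network has no such design. For matrices, \citet{GBW} alternate isotonic regression with low-rank gradient steps, and bound the error of the mean matrix after one iteration. \citet{Chao} analyze a block descent method for a link in a reproducing kernel Hilbert space. They assume a warm start and control the factors up to the error of the fitted link. The closest tensor result is that of \citet{LW}, whose model includes unknown analytic links. When $n_k=n$, they estimate the mean tensor with mean squared error $\tilde O(n^{-2})$ by an intractable method and $\tilde O(n^{-3/2})$ in polynomial time. They do not recover the latent positions.

This paper shows that an unknown link costs only a constant factor. Let $\rho$ bound the edge probabilities, and let $\gamma$ be the order of the slope of the link when $\bT^*$ has unit mean square. Our contributions are as follows. First, under an identifiability condition called rigidity, a polynomial-time algorithm converges linearly, with no warm start, to squared subspace error $O(\rho\bar n/(\gamma^2N))$ (Theorem~\ref{thm:main}). For $\rho=1$ this is the rate of \citet{LXZ}, and the factor $\rho$ makes it sharp in sparse networks too. The edge probabilities are estimated with mean squared error $O(\rho\bar n/N)$, which is $O(\rho n^{-2})$ for equal dimensions. Second, random latent positions are rigid (Theorem~\ref{thm:rigid}). Third, the subspace rate cannot be improved even if the link is known (Theorem~\ref{thm:lower}).

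Several ingredients come from earlier work. The link-fitting step, and the inequality that makes its residual a descent direction, adapt the Isotron of \citet{KS} and \citet{KKKS}. \citet{ZWDD} combine such a step with an error bound in single-index regression. Tangent-space descent with entrywise trimming follows \citet{CLX}. Our initialization uses diagonal deletion \citep{XY} and the approximate low rank of Lipschitz kernels \citep{Cha}. The differencing argument in Lemma~\ref{lem:diff} is the classical one behind the Darmois--Skitovich theorem \citep{KLR}. The new steps are a finite-sample rigidity inequality without smoothness or logarithmic loss, and its use for both initialization and contraction.

\paragraph{Notation and Preliminaries on Tensors}
We write $|\cdot|$, $\|\cdot\|$, $\fro\cdot$ and $\|\cdot\|_\infty$ for the Euclidean, spectral, Frobenius and entrywise maximum norms. $B(t)$ is the centered Euclidean ball of radius $t$, and $\one$ is an all-ones array. For a matrix, $\sigma_j$ is the $j$-th singular value, $^+$ is the pseudoinverse, and $\off$ sets the diagonal to zero. For a projector, $\Pi^\perp=I-\Pi$. The $k$-th matricization is $\cM_k$, and $\times_k$ is the mode-$k$ product. Fix ranks $\br=(r_1,r_2,r_3)$ and put $\bar r=\max_kr_k$. Let $\mathbb M_\br$ be the set of tensors of Tucker rank at most $\br$. The higher-order SVD $\cH(\bX)$ projects each mode of $\bX$ onto the top $r_k$ left singular vectors of $\cM_k(\bX)$. It satisfies \citep{DDV}
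\begin{equation}\label{eq:hosvd}
\fro{\bX-\cH(\bX)}\le\sqrt3\min_{\bT\in\mathbb M_\br}\fro{\bX-\bT}.
\end{equation}
The map $\clip_\alpha$ truncates entries to $[-\alpha,\alpha]$, and $\nor(\bX)=\sqrt N\bX/\fro\bX$ with $\nor(0)=0$. Finally, $\cG(\gamma,\beta)$ is the convex set of functions $\RR\to\RR$ whose chord slopes all lie in $[\gamma,\beta]$.

\section{Higher-order Latent Space Model with Unknown Link}
The three vertex sets have latent positions $u_i\in\RR^{r_1}$, $v_j\in\RR^{r_2}$ and $w_k\in\RR^{r_3}$. We label the first two so that $n_1\ge n_2$. For an interaction tensor $\bC^*$, put $M_k=\bC^*\times_3w_k^\top$ and
\[
[\bT^*]_{ijk}=u_i^\top M_kv_j,\qquad \bP=g^*(\bT^*),\qquad [\bA]_{ijk}\sim{\rm Bernoulli}([\bP]_{ijk}).
\]
Given the positions, the entries of $\bA$ are independent. We also allow $\bA$ to be symmetric in its first two or all three indices, with entries independent up to that symmetry. As in \citet{LXZ}, repeated indices are included. The Tucker rank $\br$ of $\bT^*$ is known. Write $\bE=\bA-\bP$ and $\lambda=\min_k\sigma_{r_k}(\cM_k(\bT^*))$.

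The scale of $\bT^*$ can be absorbed into the link, so we normalize $\fro{\bT^*}^2=N$. The signal strength is then carried by the slope of $g^*$.

\begin{assumption}\label{as:link}
For known $\alpha$ and $0<\gamma\le\beta$, we have $\|\bT^*\|_\infty\le\alpha$ and $g^*\in\cG(\gamma,\beta)$. The entries of $\bP$ lie in $[0,\rho]$, where $\rho\le1$. We put $b=\beta/\gamma$.
\end{assumption}

The slope bounds matter only on the interval spanned by the entries of $\bT^*$, since $g^*$ can be continued linearly outside it. Every increasing link admitted by \citet{LXZ} qualifies. Indeed, their curvature functions $g_\pm$ satisfy $gg_++(1-g)g_-=g'^2/(g(1-g))$, so their Assumption~1 keeps $g'$ away from $0$ and $\infty$ on that interval.

We use their error measure. If $U_k$ and $U_k^*$ are orthonormal bases of the column spaces of $\cM_k(\bT)$ and $\cM_k(\bT^*)$, then
\[
\sD^2(\bT)=\sum_{k=1}^3\ \min_{O\text{ orthogonal}}\fro{U_k-U_k^*O}^2 .
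\]

\section{Estimation by Isotonic Regression and Tensor Decomposition}
For $\bT$ of Tucker rank $\br$, let $\Pi_k$ and $Q_k$ project onto the column and row spaces of $\cM_k(\bT)$. The orthogonal projector onto the tangent space at $\bT$ is
\[
\cP_{\bT}\bY=\bY\times_1\Pi_1\times_2\Pi_2\times_3\Pi_3+\sum_{k=1}^3\cM_k^{-1}\big(\Pi_k^\perp\cM_k(\bY)Q_k\big).
\]
Define the regularization map $\Reg=\nor\circ\cH\circ\clip_\alpha$.

\paragraph{Algorithm 1 (descent).} Given $\bX^{(0)}$, repeat for $t=0,1,\dots$
\begin{itemize}
\item \emph{Step 1.} Set $\bT^{(t)}=\Reg(\bX^{(t)})$.
\item \emph{Step 2.} Choose $g_t\in\arg\min_{g\in\cG(\gamma,\beta)}\fro{\bA-g(\bT^{(t)})}$.
\item \emph{Step 3.} Set $\bX^{(t+1)}=\bT^{(t)}+(4\beta)^{-1}\cP_{\bT^{(t)}}\big(\bA-g_t(\bT^{(t)})\big)$.
\end{itemize}
After the entries of $\bT^{(t)}$ are sorted, Step 2 is a convex quadratic program in $N$ fitted values, with bounds on consecutive differences.

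To initialize, we denoise $\bA$ and look for a monotone transformation that makes the result nearly low-rank. Constant accuracy suffices, so a search over a fixed finite set is enough.

\paragraph{Algorithm 2 (initialization).} Fix $\epsilon\in(0,1)$ and put $q=\lceil(3/\epsilon)^{\bar r}\rceil$.
\begin{itemize}
\item \emph{Step 1.} Let $\bar a$ be the mean entry of $\bA$, and put $\bY=\bA-\bar a\one$. For $k=1,2$, let $\hat\Pi_k$ project onto the top $q$ eigenvectors of $\off(\cM_k(\bY)\cM_k(\bY)^\top)$. Let $J_k$ be the diagonal $0/1$ matrix that keeps the indices $i$ with $[\hat\Pi_k]_{ii}\le q/(\epsilon^2n_k)$.
\item \emph{Step 2.} Set $\hat\bS=\clip_{3\alpha}\big(\beta^{-1}\bY\times_1\hat\Pi_1J_1\times_2\hat\Pi_2J_2\big)$.
\item \emph{Step 3.} Let $\mathcal F$ be an $\epsilon$-net, for the supremum norm on $[-3\alpha,3\alpha]$, inside the set $\{f\in\cG(1,b):|f(0)|\le4\alpha b\}$. Choose $\hat f\in\mathcal F$ minimizing $\fro{f(\hat\bS)-\cH(f(\hat\bS))}$. Return $\bX^{(0)}=\nor(\cH(\hat f(\hat\bS)))$.
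\end{itemize}
Piecewise linear functions give a net of size $\exp(O(\alpha b/\epsilon))$, independent of the network size.

\section{Convergence and Estimation Accuracy}
\subsection{Regularity conditions and rigidity}
\begin{assumption}\label{as:bdd}
We have $\bar r\ge2$ and $\max\{\bar r,\alpha,b,\sqrt N/\lambda\}\le\mu$.
\end{assumption}
Every constant tensor is then at distance at least $\lambda$ from $\bT^*$, so two entries of $\bT^*$ differ by at least $1/\mu$. Consequently
\begin{equation}\label{eq:slope}
\gamma\le\mu\rho,\qquad\beta\le\mu^2\rho .
\end{equation}

These assumptions do not identify the positions. For example, let $\bT^*$ have two classes of layers, each a rank-one matrix with positive entries. Squaring its entries generically preserves the Tucker rank and changes the factor subspaces, while the link $g^*(\sqrt{\cdot}\,)$ restores the same $\bP$. The following condition excludes such behavior.

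\begin{definition}
For $\nu\ge1$, the tensor $\bT^*$ is \emph{$\nu$-rigid} if, for all $f\in\cG(1/b,b)$ and $\bT\in\mathbb M_\br$,
\begin{equation}\label{eq:rigid}
\fro{\nor(\bT)-\bT^*}\le\nu\big(\fro{\bT-f(\bT^*)}+\sqrt{\bar n}\big).
\end{equation}
\end{definition}

The next lemma collects geometric facts of the kind used by \citet{CLX}.

\begin{lemma}\label{lem:geo}
Under Assumption~\ref{as:link}, there are absolute constants $c_\circ,C>0$ with the following properties.

(i) If $\bT$ has Tucker rank $\br$ and $d=\fro{\bT-\bT^*}$, then $\fro{(I-\cP_{\bT})\bT^*}\le3d^2/\lambda$ and $\sD^2(\bT)\le6d^2/\lambda^2$.

(ii) If $d=\fro{\bX-\bT^*}\le c_\circ\lambda$, then $\Reg(\bX)$ has Tucker rank $\br$ and $\fro{\Reg(\bX)-\bT^*}^2\le d^2(1+Cd/\lambda)$. The rows of its $k$-th orthonormal factor have norm at most $2\alpha\lambda^{-1}\sqrt{N/n_k}$.
\end{lemma}

Let $\mathbb K=\{\Reg(\bX):\fro{\bX-\bT^*}\le c_\circ\lambda\}$. Call $\xi$ a \emph{noise level} if, for all $\bT\in\mathbb K$ and all $\beta$-Lipschitz $h$,
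\begin{equation}\label{eq:noise}
\fro{\cP_{\bT}\bE}\le\xi,\qquad \ip{\bE}{h(\bT)}\le\xi\big(\fro{h(\bT)}+\beta\fro{\bT-\bT^*}+\xi\big).
\end{equation}

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{as:link}--\ref{as:bdd} there is $C=C(\mu)$ such that, if $\rho N\ge C\bar n\log N$, then $C\sqrt{\rho\bar n}$ is a noise level with probability at least $1-CN^{-2}$.
\end{lemma}

No nonparametric term appears here. Fitting a Lipschitz function to $N$ observations uses about $N^{1/3}$ degrees of freedom, and $N^{1/3}\le\bar n$ for every third-order tensor.

\subsection{Error bounds under the general model}
We first give a deterministic local result.

\begin{proposition}\label{prop:local}
Suppose that Assumption~\ref{as:link} holds, $\bT^*$ is $\nu$-rigid and $\xi$ is a noise level. Put $K=\nu b$ and $e_*=K^2\xi/\gamma+\nu\sqrt{\bar n}$. There are absolute constants $c_0,C>0$ such that, if $\max\{\fro{\bX^{(0)}-\bT^*},e_*\}\le c_0\lambda/K^2$, then for all $t\ge0$
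\[
\fro{\bT^{(t)}-\bT^*}^2\le2\Big(1-\frac1{32K^2}\Big)^t\fro{\bX^{(0)}-\bT^*}^2+Ce_*^2
\]
and $\fro{g_t(\bT^{(t)})-\bP}\le3(\beta\fro{\bT^{(t)}-\bT^*}+\xi)$.
\end{proposition}

Our main theorem needs no initial estimate.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:link}--\ref{as:bdd} hold and $\bT^*$ is $\nu$-rigid. There are $\epsilon,c\in(0,1)$ and $C_1,C_2>0$, depending only on $(\mu,\nu)$, such that the following holds. Assume
\begin{itemize}
\item[(a)] Size and degree: $n_2\ge C_1$ and $\rho N\ge C_1\bar n\log N$;
\item[(b)] Signal-to-noise ratio: $\gamma^2N\ge C_1\min\{1,\rho\log N\}\,(\sqrt N+\bar n)$.
\end{itemize}
Run Algorithm 1 from the output of Algorithm 2. With probability at least $1-C_2(N^{-2}+e^{-n_2})$, for all $t\ge0$,
\[
\sD^2(\bT^{(t)})+\frac{\fro{\bT^{(t)}-\bT^*}^2}{N}+\frac{\fro{g_t(\bT^{(t)})-\bP}^2}{\gamma^2N}
\le C_2\Big[(1-c)^t+\frac{\rho\bar n}{\gamma^2N}\Big].
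\]
The second term dominates after $O(\log N)$ iterations.
\end{theorem}

For dense networks with $n_k=n$, condition (b) reads $\gamma\sqrt N\gtrsim n^{3/4}$. This is the polynomial-time threshold that \citet{ZX} found for tensor SVD, where there is no link at all. If a warm start is supplied, Proposition~\ref{prop:local} and Lemma~\ref{lem:noise} need only $\gamma^2N\gtrsim\rho\bar n$ in place of (b). For $\rho=1$, that is the order of the signal condition in \citet{LXZ}.

\begin{remark}
If the link is known, take $g_t=g^*$ and omit $\nor$. The proof of Proposition~\ref{prop:local} then needs no rigidity and gives the same conclusion with $K=b$ and $e_*=b^2\xi/\gamma$. Thus rigidity is used only to learn the link.
\end{remark}

We now verify rigidity. Call a density \emph{$\mu$-regular} if it vanishes outside $B(\mu)$, is at most $\mu$ everywhere, and is at least $1/\mu$ on $B(1)$.

\begin{theorem}\label{thm:rigid}
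Let each of $(u_i)$ and $(v_j)$ be an i.i.d.\ sample from a $\mu$-regular density. The two samples and the matrices $M_k$ may depend on each other arbitrarily. There are $\nu,c,C$, depending only on $\mu$, and an event of probability at least $1-C\exp(-cn_2^{1/3})$ on which the following is true. If Assumption~\ref{as:bdd} holds and
\begin{equation}\label{eq:layers}
\max_k\|M_k\|\le\mu,\qquad \#\{k:\sigma_2(M_k)\ge1/\mu\}\ge\frac{n_3}\mu,\qquad
\frac1{n_2n_3}\sum_{j,k}\min\{|M_kv_j|^{-1},n_1\}\le\mu,
\end{equation}
then $\bT^*$ is $\nu$-rigid.
\end{theorem}

The second condition in \eqref{eq:layers} excludes the rank-one layers of our example. The third prevents the vectors $M_kv_j$ from accumulating at the origin. The positions $w_k$ may be discrete, and the dimensions need not be balanced.

\begin{theorem}\label{thm:lower}
Fix a symmetric $r\times r\times r$ tensor $\bC$ of Tucker rank $(r,r,r)$, with $r\ge2$. Let all latent positions be independent and uniform on $[-1,1]^r$. Given the positions, let $\bA$ have independent entries with means $\rho/2+\gamma\ip{\bC}{u_i\otimes v_j\otimes w_k}$, where $\rho\le1$. There are $c,C>0$, depending only on $\bC$, such that if $\min_kn_k\ge C$, $\gamma\le c\rho$ and $\gamma^2N\ge\rho\bar n$, then every estimator of the three subspaces has $\sD^2\ge c\rho\bar n/(\gamma^2N)$ with probability at least $1/2$. This holds even if $\bC,\rho,\gamma$ are known.
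\end{theorem}

By the proof of Corollary~\ref{cor:hyper} below, this model satisfies our assumptions after normalization, and is rigid, with probability tending to one as $\min_kn_k\to\infty$. The subspace rate in Theorem~\ref{thm:main} is therefore minimax optimal.

\subsection{Error bounds for specific models}
In both applications the link is $\rho g_0$. Here $g_0$ is a fixed unknown function with values in $[0,1]$, increasing and bi-Lipschitz on the interval of possible arguments. The algorithms use valid bounds $\alpha\asymp1$ and $\gamma\asymp\beta\asymp\rho$, and $\hat\bT$ is the output after $C\log N$ iterations. Constants do not depend on $\rho$ or on the dimensions.

\subsubsection{Application 1: mixture multi-layer and dynamic networks}
There are $n$ vertices and $L$ layers, divided into a fixed number $m$ of classes, each of size at least $cL$. In class $s$, vertex $i$ has position $x_i^{(s)}\in\RR^{q_s}$, and the edge $ij$ has probability $\rho g_0(x_i^{(s)\top}C_sx_j^{(s)})$. The matrices $C_s$ are fixed, symmetric and nonsingular. The dynamic model is the case where the classes are time intervals.

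\begin{corollary}\label{cor:multi}
Suppose that all $q_s\ge2$ and that the vectors $u_i=(x_i^{(1)},\dots,x_i^{(m)})$ are i.i.d.\ from a regular density. If $\rho\ge C(n^{-1}L^{-1/2}+n^{-2})\log(nL)$, then $\sD^2(\hat\bT)\le C(n+L)/(\rho n^2L)$ with probability tending to one as $n\to\infty$, uniformly in $L$.
\end{corollary}

\subsubsection{Application 2: hypergraph networks}
The hyperedge $ijk$ has probability $\rho g_0(\ip{\bC}{u_i\otimes u_j\otimes u_k})$, with $\bC$ as in Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:hyper}
Suppose that $u_1,\dots,u_n$ are i.i.d.\ from a regular density. If $\rho\ge Cn^{-3/2}\log n$, then $\sD^2(\hat\bT)\le C/(\rho n^2)$ with probability tending to one.
\end{corollary}

\section{Concluding remarks}
Rigid latent positions of a third-order network can be estimated in polynomial time as accurately, up to a constant, as if the link were known. Our constants are not optimized, and the finite search in Algorithm 2 may be large. We do not prove that condition (b) is computationally necessary in this model. Growing ranks, separate rates for each mode, and tensors of order above three, where $N^{1/3}$ can exceed $\bar n$, are not covered.

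\section{Proofs}
Constants $c,C>0$ may change from line to line. They have the dependence allowed in the statement being proved.

\subsection{Proof of Lemma \ref{lem:geo}}
Write $T_k=\cM_k(\bT^*)$ and $\Pi_k^*=T_kT_k^+$. If projectors $\Pi_k$ satisfy $\fro{\Pi_k^\perp T_k}\le s$ for all $k$, then
\begin{equation}\label{eq:perp}
\fro{\Pi_k^\perp\Pi_k^*}\le s/\lambda,\qquad \fro{\bT^*\times_k\Pi_k^\perp\times_l\Pi_l^\perp}\le s^2/\lambda\quad(k\ne l).
\end{equation}
The second bound uses $\bT^*=\bT^*\times_l\Pi_l^*$.

(i) Here \eqref{eq:perp} holds with $s=d$, so $\sD^2\le2\sum_k\fro{\Pi_k^\perp\Pi_k^*}^2\le6d^2/\lambda^2$. Split each mode by $\Pi_k$ and $\Pi_k^\perp$. This divides $(I-\cP_{\bT})\bT^*$ into seven orthogonal blocks. The four with at least two factors $\Pi_k^\perp$ have norm at most $d^2/\lambda$. The other three are $\Pi_k^\perp T_kB_k$, where $B_k=\otimes_{l\ne k}\Pi_l-Q_k$ is a projector. Since $\cM_k(\bT)B_k=0$, such a block equals $\Pi_k^\perp\Pi_k^*\cM_k(\bT^*-\bT)B_k$ and obeys the same bound. Finally, $\sqrt7\le3$.

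(ii) Put $\bY=\clip_\alpha(\bX)$ and $\bD=\bY-\bT^*$, so that $\fro\bD\le d$. Now let $\Pi_k,Q_k$ be the top $r_k$ left and right singular projectors of $Y_k=\cM_k(\bY)$, and let $\Pi=\otimes_k\Pi_k$. The matrix $\Pi_k^\perp Y_k=Y_kQ_k^\perp$ has Frobenius norm at most $d$. Hence $\Pi_k^\perp T_k$ and $T_kQ_k^\perp$ have norm at most $2d$. Writing $T_k=T_kT_k^+T_k$ gives $\fro{\Pi_k^\perp T_kQ_k^\perp}\le4d^2/\lambda$. For $\mathbf W_k=\bT^*\times_k\Pi_k^\perp$, we obtain
\[
\fro{\mathbf W_k}^2+\ip{\bD}{\mathbf W_k}=\ip{\bY}{\mathbf W_k}=\ip{\Pi_k^\perp Y_k}{\Pi_k^\perp T_kQ_k^\perp}\le4d^3/\lambda .
\]
Let $\Sigma=\sum_k\fro{\mathbf W_k}^2$. By \eqref{eq:perp}, $\fro{\sum_k\mathbf W_k}^2\le\Sigma+Cd^4/\lambda^2$. Since $\Pi\mathbf W_k=0$, summing the display gives $\Sigma\le\frac12\fro{\Pi^\perp\bD}^2+\frac12\Sigma+Cd^3/\lambda$. Therefore
\[
\fro{\cH(\bY)-\bT^*}^2=\fro{\Pi\bD}^2+\fro{\Pi^\perp\bT^*}^2\le\fro{\Pi\bD}^2+\Sigma\le d^2+Cd^3/\lambda .
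\]
The identity $|x-y|^2=(|x|-|y|)^2+|x||y|\,\big|x/|x|-y/|y|\big|^2$ shows that $\nor$ multiplies this squared error by at most $\sqrt N/\fro{\cH(\bY)}\le1+Cd/\lambda$. For small $c_\circ$ the error is below $\lambda$, so the rank is exactly $\br$. The row bound holds because the rows of $Y_k$ have norm at most $\alpha\sqrt{N/n_k}$ and $\sigma_{r_k}(Y_k)\ge\lambda/2$. \qed

\subsection{Proof of Lemma \ref{lem:noise}}
Put $\xi_0=\sqrt{\rho\bar n}$. In the symmetric cases, $\bE$ is a sum of at most six tensors, each with independent entries. We may therefore assume independent centered entries, bounded by $1$, with variance at most $\rho$ and absolute mean at most $2\rho$. Bernstein's inequality gives, with probability at least $1-2e^{-\bar n}$,
\begin{equation}\label{eq:mean}
|\ip\bE\one|\le C\xi_0\sqrt N .
\end{equation}

\subsubsection{Noise in the tangent space}
We claim that, for each $k$ and all $x_l\in[-1,1]^{n_l}$,
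\begin{equation}\label{eq:flat}
\big|\bE\times_{l\ne k}(n_l^{-1/2}x_l)^\top\big|\le C\xi_0 .
\end{equation}
By convexity it suffices to treat sign vectors. Put $D=\rho N/n_k\ge C\log N$. Outside an event of probability $n_ke^{-cD}$, every mode-$k$ slice of $\bE$ has entrywise $\ell_1$ norm at most $4D$. On the remaining event, the coordinates $S_i$ of $\bE\times_{l\ne k}x_l^\top$ satisfy $|S_i|=S_i':=\min\{|S_i|,4D\}$ for every choice of signs.

For fixed signs the $S_i'$ are independent, and Bernstein's inequality gives $\Pr(S_i'>s)\le2e^{-cs^2/D}$ for all $s>0$. Thus $\EE\exp(cS_i'^2/D)\le2$ for a small $c$. Markov's inequality and a union bound over $4^{\bar n}$ sign choices give $\sum_iS_i'^2\le C\bar nD$ with probability at least $1-e^{-\bar n}$. This proves \eqref{eq:flat}.

The orthonormal factors $U_l$ of any $\bT\in\mathbb K$ have entries $O(n_l^{-1/2})$ by Lemma~\ref{lem:geo}. Hence $\fro{\cP_{\bT}\bE}^2\le\sum_k\fro{\bE\times_{l\ne k}U_l^\top}^2\le C\xi_0^2$.

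\subsubsection{Noise in the fitted link}
Let $\mathcal X\ni0$ be a bounded set of tensors, with metric entropies $H_{\rm F}$ and $H_\infty$ in the two norms. Bernstein's inequality and mixed-tail chaining \citep[Theorem 3.5]{Dir} give, with probability at least $1-e^{-\bar n}$,
\[
\sup_{\mathcal X}\ip\bE\bX\le C\Big[\sqrt\rho\int_0^\infty\!\sqrt{H_{\rm F}(s)}\,ds+\int_0^\infty\! H_\infty(s)\,ds+\xi_0\sup_{\mathcal X}\fro\bX+\bar n\sup_{\mathcal X}\|\bX\|_\infty\Big].
\]
Let $\mathcal J$ subtract the mean entry from a tensor. For $R\ge\xi_0$, let $\mathcal X$ consist of all $\mathcal Jh(\bT)$ with $\bT\in\mathbb K$, $h$ $\beta$-Lipschitz, $\fro{\mathcal Jh(\bT)}\le R$ and $\beta\fro{\bT-\bT^*}\le R$. We may take $h(0)=0$.

We use three covering facts. Each $\bT\in\mathbb K$ has a Tucker representation with $O(\bar n)$ parameters, all bounded by $C$, obtained from the factors $\sqrt{n_l}U_l$. In particular $\|\bT\|_\infty\le C$. Next, $\bT-\bT^*\in\mathbb M_{2\br}$, and the Frobenius unit ball of $\mathbb M_{2\br}$ has entropy at most $C\bar n\log(C/s)$, by covering the core and the orthonormal factors. Last, the functions $h$ on $[-C,C]$ have supremum-norm entropy at most $C\beta/s$. Thus, below the respective diameters $2R$ and $C\beta$,
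\[
H_{\rm F}(s)\le C\bar n\log\frac{CR}s+\frac{C\beta\sqrt N}s,\qquad H_\infty(s)\le C\bar n\log\frac{C\beta}s+\frac{C\beta}s .
\]
For $s\le\beta/N$ we use instead the trivial bound $H_\infty(s)\le N\log(C\beta/s)$. It follows that
\[
\sup_{\mathcal X}\ip\bE\bX\le C\big[\xi_0R+(\rho\beta\sqrt NR)^{1/2}+\beta\bar n\big]\le C\xi_0R .
\]
The last step uses \eqref{eq:slope} and $N\le\bar n^3$, which give $\rho\beta\sqrt N\le C\xi_0^3$ and $\beta\bar n\le C\xi_0^2$.

Only $O(\log N)$ radii $R=2^l\xi_0$ are needed to cover all pairs $(h,\bT)$. Take a union bound, and use the smallest admissible radius for each pair. By \eqref{eq:mean}, the constant part of $h(\bT)$ contributes at most $C\xi_0\fro{h(\bT)}$. This proves \eqref{eq:noise}. \qed

\subsection{Proof of Proposition \ref{prop:local}}
Let $x_t=\fro{\bX^{(t)}-\bT^*}$, and assume inductively that $x_t\le34c_0\lambda/K^2$. Write
\[
\bT=\bT^{(t)},\quad g=g_t,\quad\bD=\bT^*-\bT,\quad d=\fro\bD,\quad\bR=\bP-g(\bT),\quad y=\beta d+\xi .
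\]
For small $c_0$, Lemma~\ref{lem:geo} gives $\bT\in\mathbb K$ and $d^2\le(1+1/(32K^2))x_t^2$.

\subsubsection{Link-fitting step}
Since $\cG(\gamma,\beta)$ is convex,
\begin{equation}\label{eq:opt}
\ip{\bR+\bE}{\tilde g(\bT)-g(\bT)}\le0\qquad\text{for all }\tilde g\in\cG(\gamma,\beta).
\end{equation}
Take $\tilde g=g^*$ and put $m=\fro{g(\bT)-g^*(\bT)}$. By \eqref{eq:noise}, $m^2\le\beta dm+\xi(m+y)\le ym+y^2$. Hence $m\le2y$ and $\fro\bR\le3y$, which is the second assertion.

Next put $\phi=(g^*)^{-1}\circ g-{\rm id}$ and $\tilde g=g-\gamma\phi$. Let $s$ be the chord slope of $g$ between two points, and let $s^*$ be the chord slope of $g^*$ between their images under $(g^*)^{-1}\circ g$. The corresponding slope of $\tilde g$ is
\[
s-\gamma s/s^*+\gamma=(1-\gamma/s^*)s+(\gamma/s^*)s^*\in[\gamma,\beta].
\]
So $\tilde g$ is admissible, and \eqref{eq:opt} gives $\ip\bR{\phi(\bT)}\ge-\ip\bE{\phi(\bT)}$. The function $\gamma\phi=g-\tilde g$ is $\beta$-Lipschitz and satisfies $|\gamma\phi|\le|g-g^*|$. By \eqref{eq:noise}, $\ip\bE{\phi(\bT)}\le3\xi y/\gamma$. The slopes of $(g^*)^{-1}$ are at least $1/\beta$, so
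\begin{equation}\label{eq:descent}
\ip\bR\bD=\ip{\bR}{(g^*)^{-1}(\bP)-(g^*)^{-1}(g(\bT))}+\ip\bR{\phi(\bT)}\ge\frac{\fro\bR^2}\beta-\frac{3\xi y}\gamma .
\end{equation}

\subsubsection{Gradient step and induction}
Put $p=\fro{(I-\cP_{\bT})\bD}\le3d^2/\lambda$. Expanding the square and then using \eqref{eq:descent},
\begin{align*}
x_{t+1}^2&\le d^2-\frac{\ip\bR\bD-p\fro\bR-\xi d}{2\beta}+\frac{\fro\bR^2+\xi^2}{8\beta^2}\\
&\le d^2-\frac{\fro\bR^2}{4\beta^2}+\frac{p^2}2+\frac{2\xi d}\gamma+\frac{2\xi^2}{\gamma^2}.
\end{align*}
The function $f=g^{-1}\circ g^*$ lies in $\cG(1/b,b)$, and $\fro\bR\ge\gamma\fro{\bT-f(\bT^*)}$. Since $\nor(\bT)=\bT$, rigidity gives $d\le\nu\fro\bR/\gamma+e_*$. Thus $\fro\bR^2/\beta^2\ge(d^2/2-e_*^2)/K^2$. Also $p^2/2\le d^2/(32K^2)$ for small $c_0$, and $2\xi d/\gamma\le(d^2/32+32e_*^2)/K^2$. Consequently
\[
x_{t+1}^2\le\Big(1-\frac1{16K^2}\Big)d^2+\frac{35e_*^2}{K^2}\le\Big(1-\frac1{32K^2}\Big)x_t^2+\frac{35e_*^2}{K^2}.
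\]
Iterating gives $x_{t+1}^2\le(1-1/(32K^2))^{t+1}x_0^2+1120e_*^2$. This closes the induction, and $d^2\le2x_t^2$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}
We choose $\epsilon$ first, as specified at the end of the proof, and then take $C_1$ large. Work on the event of Lemma~\ref{lem:noise}, where \eqref{eq:mean} and \eqref{eq:flat} hold. Put $\bS=(\bP-\bar a\one)/\beta$, so that $\bY=\beta\bS+\bE$. Note that $\alpha\ge1$. By \eqref{eq:mean} and (b), the mean entry of $\bE$ is at most $\alpha\beta$ in absolute value. Hence $\|\bS\|_\infty\le3\alpha$.

\subsubsection{Error of the Gram matrices}
Fix $k\in\{1,2\}$. Write $Z=\cM_k(\bE)$, $H=\cM_k(\bS)$ and $\sigma=\min\{1,\rho\log N\}(\sqrt N+\bar n)$. We claim that, with the stated probability,
\begin{equation}\label{eq:gram}
\|\off(ZZ^\top)\|\le C\sigma,\qquad\|ZH^\top\|\le C\sqrt{N\sigma}.
\end{equation}
The matrix $H$ is a deterministic matrix with bounded entries plus a bounded multiple of $\one$. For the second claim it therefore suffices to bound $ZB^\top$, where $B$ is a fixed matrix of the same size with $\|B\|_\infty\le1$. Note also that distinct entries in one column of $Z$ are independent, even in the symmetric cases.

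Suppose first that $\rho\log N>1$. Hoeffding's inequality and nets of the unit sphere give $\|ZB^\top\|\le C\|B\|\sqrt{\bar n}\le C\sqrt{N\sigma}$. For a unit vector $x$, $|Z^\top x|^2$ is a quadratic form in independent bounded variables. Its matrix has norm at most $6$ and rank at most $N/n_k$. By the Hanson--Wright inequality \citep{RV}, it deviates from its mean by more than $C(\sqrt{sN/n_k}+s)$ with probability at most $2e^{-s}$. Taking $s=Cn_k$ and a net gives $\|ZZ^\top-\EE ZZ^\top\|\le C\sigma$. Since $\EE ZZ^\top$ is diagonal, \eqref{eq:gram} follows.

Suppose next that $\rho\log N\le1$. Then (b) and \eqref{eq:slope} give $\rho\sqrt N\ge\log N$. Let $B$ be any fixed matrix with at most $N$ rows and with columns $B_j$. Apply the matrix Bernstein inequality \citep{Tr} to $ZB^\top=\sum_{i,j}Z_{ij}e_iB_j^\top$, after splitting $Z$ into at most six parts with independent entries. With probability at least $1-CN^{-3}$,
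\begin{equation}\label{eq:bern}
\|ZB^\top\|\le C\sqrt{\rho\log N}\max\{\fro B,\sqrt{n_k}\|B\|\}+C\max_j|B_j|\log N .
\end{equation}
This proves the second claim in \eqref{eq:gram}. Let $Z'$ be an independent copy of $Z$. With probability at least $1-CN^{-3}$, \eqref{eq:bern} with $B=I$ and the scalar Bernstein inequality give
\[
\fro{Z'}^2\le n_k\|Z'\|^2\le C\rho(N+n_k^2)\log N,\qquad\max_j|Z'_j|\le C\sqrt{\rho n_k+\log N}\le C\rho(n_k+\sqrt N).
\]
Applying \eqref{eq:bern} conditionally with $B=Z'$ now gives $\|\off(ZZ'^\top)\|\le2\|ZZ'^\top\|\le C\sigma$. The matrix $\off(ZZ^\top)$ involves only products of distinct independent variables. The decoupling inequality of \citet{PM} therefore gives $\Pr(\|\off(ZZ^\top)\|\ge s)\le C\Pr(C\|\off(ZZ'^\top)\|\ge s)$. This completes the proof of \eqref{eq:gram}.

\subsubsection{Error of the denoised tensor}
Let $G=\beta^{-2}\off(\cM_k(\bY)\cM_k(\bY)^\top)$. By \eqref{eq:gram}, (a) and (b),
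\[
\|G-HH^\top\|\le C\big(N/n_k+\sqrt{N\sigma}/\beta+\sigma/\beta^2\big)\le\epsilon^2N/q .
\]
The rows of $\cM_k(\bT^*)$ lie in an $r_k$-dimensional space and have maximum norm at most $\alpha$. By a volume bound, at most $q$ of them form an $\epsilon\alpha$-net in that norm. So $H$ is entrywise within $\epsilon\alpha$ of a matrix of rank at most $q$. Since $\hat\Pi_k$ maximizes ${\rm tr}(\Pi G)$ over rank-$q$ projectors,
\[
\fro{\hat\Pi_k^\perp H}^2\le\epsilon^2\alpha^2N+2q\|G-HH^\top\|\le3\epsilon^2\alpha^2N .
\]
The matrix $J_k$ deletes at most $\epsilon^2n_k$ rows, so $\fro{(I-J_k)H}\le3\alpha\epsilon\sqrt N$. Write $\hat\Pi_k=\hat U_k\hat U_k^\top$ with $\hat U_k$ orthonormal. The entries of $J_k\hat U_k$ are at most $\epsilon^{-1}\sqrt{q/n_k}$ in absolute value. Thus \eqref{eq:flat} gives $\fro{\bE\times_1\hat\Pi_1J_1\times_2\hat\Pi_2J_2}\le Cq^2\epsilon^{-2}\sqrt{\rho\bar n}$. Clipping does not increase the error, so for large $C_1$
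\[
\fro{\hat\bS-\bS}\le2(\sqrt3+3)\alpha\epsilon\sqrt N+Cq^2\epsilon^{-2}\sqrt{\rho\bar n}/\beta\le10\alpha\epsilon\sqrt N .
\]

\subsubsection{Search step and conclusion}
The function $f^*(x)=(g^*)^{-1}(\bar a+\beta x)$ lies in $\cG(1,b)$ and satisfies $f^*(\bS)=\bT^*$. In particular $|f^*(0)|\le4\alpha b$. Hence some $f\in\mathcal F$ has $\fro{f(\hat\bS)-\bT^*}\le11\alpha b\epsilon\sqrt N$. By \eqref{eq:hosvd}, the minimum in Step 3 of Algorithm 2 is at most $20\alpha b\epsilon\sqrt N$, and so
\[
\fro{\cH(\hat f(\hat\bS))-\hat f(\bS)}\le30\alpha b\epsilon\sqrt N .
\]
Now $\hat f(\bS)=(\hat f\circ(f^*)^{-1})(\bT^*)$, and $\hat f\circ(f^*)^{-1}\in\cG(1/b,b)$. Rigidity yields $\fro{\bX^{(0)}-\bT^*}\le30\alpha K\epsilon\sqrt N+\nu\sqrt{\bar n}$.

Choose $\epsilon=c_0/(60\nu^3\mu^5)$, so that the first term is at most $c_0\lambda/(2K^2)$. Lemma~\ref{lem:noise} and \eqref{eq:slope} give $\nu\sqrt{\bar n}\le e_*\le C\sqrt{\rho\bar n}/\gamma$. By (b), this is also at most $c_0\lambda/(2K^2)$. Proposition~\ref{prop:local} and Lemma~\ref{lem:geo}(i) now prove the theorem. \qed

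\subsection{Proof of Theorem \ref{thm:rigid}}
Write $r=r_1$ and $n=n_1$. Condition \eqref{eq:layers} forces $r\ge2$. Let $\pi$ be the law of $u_1$, let $\pi_n$ be the empirical law of the $u_i$, and put $\|F\|_n^2=\pi_nF^2$. All $L^2$ norms refer to Lebesgue measure.

Any $r+1$ columns of a rank-$r$ matrix are linearly dependent. This gives an approximate functional equation for $f$ at the sample points. We extend it to a ball and solve it by taking differences.

\subsubsection{Two lemmas on ridge functions}
\begin{lemma}\label{lem:diff}
Let $\omega\in\RR^r$ be a unit vector, and let $\mathcal C=\{x\omega+\zeta:|x|\le L,\ \zeta\perp\omega,\ |\zeta|\le L'\}$. Suppose that $F(u)=h(\ip\omega u)+\sum_{l=1}^qF_l(u)$ with continuous terms. Suppose also that $F_l$ is constant along a vector $y_l$ with $\ip\omega{y_l}=1$ and $|y_l|\le B$. Then some polynomial $p$ of degree less than $q$ satisfies $\|h-p\|_{L^2[-L,L]}\le C\|F\|_{L^2(\mathcal C)}$, where $C=C(r,q,B,L,L')$.
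\end{lemma}
\begin{proof}
Let $0<s\le s_0=\min\{L/q,L'/(2qB)\}$. Take successive differences of $F$ with increments $sy_1,\dots,sy_q$. This annihilates every $F_l$ and leaves the $q$-th difference $\Delta_s^qh(\ip\omega u)$. If $u=x\omega+\zeta$ with $-L\le x\le L-qs$ and $|\zeta|\le L'/2$, all $2^q$ evaluation points lie in $\mathcal C$. Integrating over these $u$ gives
\[
w(s_0):=\sup_{0<s\le s_0}\|\Delta_s^qh\|_{L^2[-L,L-qs]}\le C\|F\|_{L^2(\mathcal C)} .
\]
Whitney's theorem bounds the $L^2$ distance of $h$ from polynomials of degree less than $q$ by $C_qw(2L/q)$. Moreover $w(ts)\le(1+t)^qw(s)$ \citep[Chapters 2 and 6]{DL}. The claim follows.
\end{proof}

\begin{lemma}\label{lem:sample}
Fix $m\ge2$ and $\theta\in(0,1)$. With probability at least $1-C\exp(-cn^{1/3})$ the following hold, with constants depending on $(r,\mu,m,\theta)$.

(i) For all unit $\omega$ and $1$-Lipschitz $h$, we have $\|h(\ip\omega\cdot)\|_n\le C(\|h\|_{L^2[-\mu,\mu]}+1/n)$.

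(ii) For all unit $\omega_1,\dots,\omega_m$ with $|\ip{\omega_a}{\omega_{a'}}|\le1-\theta$ when $a\ne a'$, and all $1$-Lipschitz $h_a$, the sum $F=\sum_ah_a(\ip{\omega_a}\cdot)$ satisfies $\|F\|_{L^2(B(1/2))}\le C(\|F\|_n+1/n)$.
\end{lemma}
\begin{proof}
\emph{Step 1: a localized comparison.} Fix $L\in\{1/2,\mu\}$ and constants $B,\delta_{\max}\ge1$. Let $\mathcal F_\delta$ consist of all functions
\[
G=1_\Omega\cdot\Big(p+\sum_{a=1}^me_a(\ip{\omega_a}\cdot)\Big),\qquad\Omega=\{u\in B(2L):\max_a|\ip{\omega_a}u|\le L\}.
\]
Here the $\omega_a$ are arbitrary unit vectors, $p$ is a polynomial of degree at most $m$ with $|p|\le\delta$ on $\Omega$, and each $e_a$ is $B$-Lipschitz on $[-L,L]$ with $L^2$ norm at most $\delta$. Fix $\eta\in(0,1)$. We claim that, for $C\eta^{-3}/n\le\delta\le\delta_{\max}$, with probability at least $1-Ce^{-n^{1/3}}\log n$, every $G\in\mathcal F_\delta$ satisfies
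\begin{equation}\label{eq:compare}
\pi G^2\le43\,\pi_nG^2+2\eta^2\delta^2,\qquad\pi_nG^2\le43\,\pi G^2+2\eta^2\delta^2 .
\end{equation}

The Lipschitz and $L^2$ bounds imply $|G|\le C\delta^{2/3}$. Consider the levels $t=t_l=2^l\eta\delta$, $l\ge0$, below this bound. At level $t$, divide $[-L,L]$ into equal cells of length between $ct$ and $t/(8mB)$. On each cell, replace $e_a$ by its value of least modulus, rounded toward zero to a multiple of $t/(8m)$. The resulting function $\tilde G$ is within $t/4$ of $G$. Thus the set $S=\{|\tilde G|>3t/4\}$ satisfies
\[
\{|G|>t\}\subseteq S\subseteq\{|G|>t/2\}.
\]
The rounded values are encoded by an integer vector $z$ of length $J\le C/t$. Rounding did not increase any modulus, so $\|z\|_1\le|z|^2\le T:=C\delta^2/t^3$. For $0<x\le1/4$, the number of such vectors is at most
\[
x^{-T}\sum_{z\in\mathbb Z^J}x^{\|z\|_1}=x^{-T}\Big(\frac{1+x}{1-x}\Big)^J\le x^{-T}e^{3xJ}.
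\]
With $x=4^{-l-1}$, its logarithm is at most $H_l:=C\eta^{-2}(l+1)4^{-l}/t_l$.

Fix $z$ and any $2n$ points. Their cells, and their membership in $\Omega$, are determined by the signs of $O(nJ)=O(n^2)$ affine functions of the $\omega_a$. Given these signs, membership in $S$ is determined by $4n$ affine functions of the coefficients of $p$. The number of parameters is bounded, so at most $n^C$ patterns arise. The class of all sets $S$ at level $t_l$ therefore has shatter coefficient $\mathbb S(2n)\le e^{H_l}n^C$.

By the relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{BBL}, with probability at least $1-8e^{-s}$, all sets in a class satisfy $\pi(S)\le2\pi_n(S)+4(\log\mathbb S(2n)+s)/n$, and the same holds with $\pi$ and $\pi_n$ exchanged. Apply this at each level with $s=n^{1/3}$, and use the pointwise bounds
\[
G^2\le t_0^2+4\sum_lt_l^2\,1\{|G|>t_l\},\qquad\sum_lt_l^2\,1\{|G|>t_l/2\}\le\tfrac{16}3G^2 .
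\]
The total remainder is at most
\[
\frac Cn\sum_lt_l^2(H_l+n^{1/3})\le C\delta^2\Big(\frac1{\eta n\delta}+\frac1{(n\delta)^{2/3}}\Big)\le\eta^2\delta^2 .
\]
This proves \eqref{eq:compare}. We take a union bound over both values of $L$ and all dyadic $\delta$ in the stated range.

\emph{Step 2: the two assertions.} Let $F$ be the function in (i) or (ii). If $|F(0)|\ge2m\mu$, then $|F|$ is within a factor $2$ of $|F(0)|$ on $B(\mu)$, and the assertion is immediate. Otherwise $|F|\le C$ there, and a constant $\delta_{\max}$ suffices below.

For (i), apply \eqref{eq:compare} with $L=\mu$, $p=0$, one nonzero ridge term, and $\delta\asymp\|h\|_{L^2[-\mu,\mu]}+\eta^{-3}/n$. The density of $\ip\omega{u_1}$ is bounded, so $\pi G^2\le C\|h\|^2_{L^2[-\mu,\mu]}$.

For (ii), take $L=1/2$, so that $B(1/2)\subseteq\Omega\subseteq B(1)$. Put $\Phi=\|F\|_{L^2(\Omega)}$. For each $a$, the set $\Omega$ contains the cylinder of Lemma~\ref{lem:diff} with axis $\omega_a$ and $L'=\theta/2$. For each $a'\ne a$, there is $y\perp\omega_{a'}$ with $\ip{\omega_a}y=1$ and $|y|\le\theta^{-1/2}$. Let $p_a$ be the $L^2[-L,L]$ projection of $h_a$ onto polynomials of degree at most $m-2$. Lemma~\ref{lem:diff} shows that $e_a=h_a-p_a$ has norm at most $C\Phi$.

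The polynomial $p_a-h_a(0)$ is the projection of a bounded function, so it has bounded derivative. Hence $e_a$ is $B$-Lipschitz for some $B=B(m)$. The polynomial $p=F-\sum_ae_a(\ip{\omega_a}\cdot)$ has $L^2(B(1/2))$ norm at most $C\Phi$, so $|p|\le C\Phi$ on $B(1)$. Thus $F1_\Omega\in\mathcal F_\delta$ for an admissible dyadic $\delta\le C(\Phi+\eta^{-3}/n)$. Now \eqref{eq:compare} gives
\[
\Phi^2/\mu\le43\|F\|_n^2+C\eta^2\Phi^2+C\eta^{-4}n^{-2},
\]
with $C$ independent of $\eta$. A small fixed $\eta$ proves (ii).
\end{proof}

\subsubsection{The event and the choice of columns}
We work on the event where Lemma~\ref{lem:sample} holds with $m=r+1$, together with the following two properties.
\begin{itemize}
\item[(E1)] For every unit $y$, at most $n_2/(2r)$ of the $v_j$ satisfy $|\ip y{v_j}|\le c_1$.
\item[(E2)] $n^{-1}\sum_{i:|u_i|\le\ell_0}\binom1{u_i}\binom1{u_i}^\top\succeq cI$, and likewise for the $v_j$ with $n_2$ in place of $n$.
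\end{itemize}
For small $c_1=c_1(\mu)$, (E1) follows from the density bound and the Vapnik--Chervonenkis inequality for slabs. For any fixed $\ell_0>0$, (E2) follows from Hoeffding's inequality. Each fails with probability at most $Ce^{-cn_2}$. The constants $\theta$ and $\ell_0$ are fixed below in terms of $\mu$ and $c_1$ only.

Fix $f\in\cG(1/b,b)$ and $\bT\in\mathbb M_\br$. Put
\[
X=\cM_1(\bT),\qquad\delta=N^{-1/2}\fro{\bT-f(\bT^*)}+1/n .
\]
Since $n\ge n_2$, we have $\sqrt N/n\le\sqrt{\bar n}$. It therefore suffices to show $\fro{\nor(\bT)-\bT^*}\le C\delta\sqrt N$. The left side is at most $2\sqrt N$, so we may assume that $\delta$ is below a small constant.

Write $\cM_1(\bT^*)=UZ^\top$, where $U$ has rows $u_i$ and $Z$ has rows $z_{jk}=M_kv_j$. We refer to the columns of $X$ by their vectors $z$, which satisfy $|z|\le\mu^2$. Since $\sigma_r(Z)\ge\lambda/\|U\|$, every unit $x$ satisfies
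\begin{equation}\label{eq:span}
\mu^{-4}\le\frac1{n_2n_3}\sum_{j,k}\ip x{z_{jk}}^2\le\frac{\mu^2}{n_3}\sum_k|M_k^\top x|^2 .
\end{equation}
Hence, for any hyperplane through the origin, a fraction at least $c$ of the columns lie at distance at least $c$ from it.

The same is true for any union of $r$ lines through the origin. Indeed, suppose that $\sigma_2(M_k)\ge1/\mu$. For each line there is a unit $x$ orthogonal to it with $|M_k^\top x|\ge1/\mu$. By (E1), at least half of the vectors $M_kv_j$ are then at distance at least $c_1/\mu$ from all $r$ lines. By \eqref{eq:layers}, this applies to at least $n_3/\mu$ layers.

Call a column $z$ \emph{good} if $n^{-1}\sum_i(X_{iz}-f(\ip{u_i}z))^2\le C\delta^2$. For large $C$, Markov's inequality shows that all but a fraction $c/2$ of the columns are good. Choose good columns $z_1,\dots,z_r$ successively, each at distance at least $c$ from the span of its predecessors. Their determinant is at least $c^r$ in absolute value, so their dual basis $z_1^\#,\dots,z_r^\#$ is bounded. Then choose a good column $z_0=\sum_{a\ge1}t_az_a$ at distance at least $c$ from every line $\RR z_a$. All $|t_a|$ are at most $C$, and at least two of them, say $|t_1|$ and $|t_2|$, are at least $c$. The directions of $z_0,\dots,z_r$ satisfy the separation condition of Lemma~\ref{lem:sample} for a constant $\theta$.

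\subsubsection{The transformation is nearly affine around zero}
Since $X$ has rank at most $r$, there is a unit vector $(\kappa_0,\dots,\kappa_r)$ with $\sum_a\kappa_aX_{iz_a}=0$ for all $i$. Define
\[
F(u)=\sum_{a=0}^r\kappa_af(\ip u{z_a}).
\]
The columns are good, so $\|F\|_n\le C\delta$. Lemma~\ref{lem:sample}(ii), applied to a constant multiple of $F$, gives $\|F\|_{L^2(B(1/2))}\le C\delta$.

We first bound $|\kappa_0|$ from below. Fix a constant $s>0$ with $s|z_a^\#|\le1/4$ for all $a\ge1$. The slope bounds on $f$ give
\[
|F(u+sz_a^\#)-F(u)|\ge s\big(|\kappa_a|/b-b|\kappa_0t_a|\big).
\]
Integrating over $B(1/4)$ yields $|\kappa_a|\le C(|\kappa_0|+\delta)$. Since $\sum_a\kappa_a^2=1$ and $\delta$ is small, $|\kappa_0|\ge c$.

The terms of $F$ with $a\ge2$ are constant along $z_1^\#$, and the term with $a=1$ is constant along $z_2^\#$. Apply Lemma~\ref{lem:diff} with $q=2$, $\omega=z_0/|z_0|$, $y_l=|z_0|z_l^\#/t_l$ and $L=L'=1/4$. It shows that, for a constant $\ell>0$,
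\[
\|f(x)-s_0-s_1x\|_{L^2[-\ell,\ell]}\le C\delta ,
\]
where $s_0+s_1x$ is the least squares line. Its slope is a weighted average of the slopes $(f(x)-f(-x))/(2x)$, so $s_1\in[1/b,b]$.

\subsubsection{Extension to the whole tensor}
Let $\chi$ be a Lipschitz cutoff equal to $1$ on $[-\ell/2,\ell/2]$ and to $0$ outside $[-\ell,\ell]$. Put $e(x)=\chi(x)(f(x)-s_0-s_1x)$. This function is $C$-Lipschitz with $L^2$ norm at most $C\delta$. Hence $e^2\le C\delta^{4/3}\le Cn\delta^2$. Combining this with Lemma~\ref{lem:sample}(i), applied to $x\mapsto e(|z|x)$, gives
\[
\frac1n\sum_ie(\ip{u_i}z)^2\le C\delta^2\big(1+\min\{|z|^{-1},n\}\big)
\]
for every column $z$. By \eqref{eq:layers}, $\fro{e(\bT^*)}\le C\delta\sqrt N$.

Put $\ell_0=\ell/(2\mu^2)$, $I=\{i:|u_i|\le\ell_0\}$ and $J=\{(j,k):|v_j|\le\ell_0\}$. Every entry of $UZ^\top$ in a row of $I$ or a column of $J$ lies in $[-\ell/2,\ell/2]$. With $X^*=s_1UZ^\top$, we conclude that
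\begin{equation}\label{eq:cross}
\fro{(X-X^*-s_0\one)_{I,:}}+\fro{(X-X^*-s_0\one)_{:,J}}\le C\delta\sqrt N .
\end{equation}
By (E2) and \eqref{eq:span}, the matrices $[\one,U_I]$ and $[\one,Z_J]$ have $(r+1)$-th singular values at least $c\sqrt n$ and $c\sqrt{n_2n_3}$, respectively. Therefore
\[
(X^*+s_0\one)_{I,J}=[\one,U_I]\,{\rm diag}(s_0,s_1,\dots,s_1)\,[\one,Z_J]^\top
\]
has $(r+1)$-th singular value at least $c\sqrt N\min\{|s_0|,s_1\}$. But $X_{I,J}$ has rank at most $r$. Since $s_1\ge1/b$ and $\delta$ is small, \eqref{eq:cross} forces $|s_0|\le C\delta$. So \eqref{eq:cross} also holds with $s_0$ replaced by $0$.

It follows that both $X_{I,J}$ and $X^*_{I,J}$ have rank $r$, with $r$-th singular value at least $c\sqrt N$. Because $X_{I,J}$ has the same rank as $X$, we have $X=X_{:,J}X_{I,J}^+X_{I,:}$, and likewise for $X^*$. The outer factors have norm at most $C\sqrt N$. For the middle factors we use the bound $\fro{V^+-W^+}\le3\max\{\|V^+\|,\|W^+\|\}^2\fro{V-W}$ \citep{We}. Together with \eqref{eq:cross}, this gives $\fro{X-X^*}\le C\delta\sqrt N$. Finally,
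\[
\fro{\nor(\bT)-\bT^*}\le2\fro{\bT/s_1-\bT^*}\le C\delta\sqrt N ,
\]
which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $U\in\RR^{n\times r}$ be the position matrix of a mode of size $n=\bar n$. Divide $[-1,1]$ into equal intervals of length $\tau\asymp c_1\sqrt{\rho n/(\gamma^2N)}$, with $c_1$ small. Reveal the other two position matrices, and the interval containing each entry of $U$. Conditionally, $U$ is uniform on a cube of side $\tau$ in $\RR^{nr}$.

All edge probabilities lie in $[\rho/4,3\rho/4]$. The Kullback--Leibler divergence between the laws of $\bA$ at any two points of the cube is therefore at most $C\gamma^2\tau^2N/\rho\le n/4$. This also bounds the conditional mutual information $I(U;\bA)$.

Fix an orthonormal estimate $\hat U$. If its subspace error is at most $\delta$, then $\fro{(I-\hat U\hat U^\top)U}\le\delta\sqrt{nr}$. The points of the cube with this property lie in a product of two balls. One has dimension $r^2$ and radius $\tau\sqrt{nr}$. The other has dimension $(n-r)r$ and radius $\delta\sqrt{nr}$. Their relative volume is thus at most
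\[
p_0=(Cn)^{r^2/2}(C\delta/\tau)^{(n-r)r},
\]
and $p_0\le e^{-n}$ when $\delta=c\tau$ with $c$ small. The continuum Fano inequality \citep{DW} bounds the probability of error at most $\delta$ by $(I(U;\bA)+\log2)/\log(1/p_0)\le1/2$. \qed

\subsection{Proofs of Corollaries \ref{cor:multi} and \ref{cor:hyper}}
We check Assumption~\ref{as:bdd} and \eqref{eq:layers}, for a constant $\mu$, with probability tending to one. Theorems~\ref{thm:main} and~\ref{thm:rigid} with $\gamma\asymp\rho$ then give both results. In each model, the singular values of the position matrix are of order $\sqrt n$ by the law of large numbers.

In the multi-layer model, before normalization, $M_k$ is block diagonal with a single nonzero block $C_s$. Matrices from different classes are orthogonal, and the classes are balanced. So all nonzero singular values of the matricizations of $(M_k)_{k\le L}$ are of order $\sqrt L$. It follows that normalization changes the scale by a bounded factor and that $\lambda\asymp\sqrt N$. The first two conditions in \eqref{eq:layers} hold because $q_s\ge2$. The third follows from the law of large numbers, since $|x|^{-1}$ is locally integrable in dimension at least two.

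In the hypergraph model, the same claims about normalization and $\lambda$ hold because $\bC$ has full Tucker rank. Put $M(w)=\bC\times_3w^\top$. Full rank also gives $\sigma_1(M(w))\asymp|w|$. A linear space of symmetric matrices of rank at most one has dimension at most one, so some $2\times2$ minor $Q(w)$ of $M(w)$ is a nonzero quadratic form. We have $\sigma_1\sigma_2\ge|Q(w)|$, which gives the second condition in \eqref{eq:layers} by the law of large numbers. The first condition is immediate.

For the third, let $x_1,x_2$ be the coordinates of $v$ along the top two right singular vectors of $M(w)$. Then $|M(w)v|\ge(\sigma_1|x_1|)^{2/3}(\sigma_2|x_2|)^{1/3}$, so
\[
\EE_v|M(w)v|^{-1}\le C\sigma_1^{-2/3}\sigma_2^{-1/3}\le C|w|^{-1/3}|Q(w)|^{-1/3}.
\]
Choose orthonormal coordinates in which $w_1^2$ has a nonzero coefficient in $Q$. Factoring $Q$ in $w_1$ and applying the Cauchy--Schwarz inequality gives $\int_{-\mu}^\mu|Q|^{-1/3}dw_1\le C$. Since $|w|^{-1/3}\le|w_2|^{-1/3}$, the display is integrable in $w$. The law of large numbers for $U$-statistics bounds the contribution of the terms $j\ne k$ in \eqref{eq:layers}, and the terms $j=k$ contribute at most $1$. The same argument, with a two-sample $U$-statistic, applies to the independent samples of Theorem~\ref{thm:lower}. \qed

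\end{document}
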